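\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}^{(\alpha,\beta)}}
\newcommand{\LRE}{\mathcal{L}_{\mathcal{RE}}^{(\alpha,\beta)}}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf On the Generalized Fisher-Darmois-Koopman-Pitman Theorem with a Sample-Dependent Density Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
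\maketitle

\begin{abstract}
The likelihood function associated with the logarithmic norm relative entropy (LNRE) weights each observation by a power of a nonparametric density estimate. A theorem of Singh, Ghosh and Hazra asserts that a model having a differentiable sufficient statistic of dimension $t<n$ for this likelihood is a power-law family of some finite order $d$. Their proof treats the density estimate as a fixed function. In this paper, we prove the theorem for continuous statistics and for density estimates that depend on the sample in an arbitrary way. We obtain $d\le 3t-1$ for every estimator, and $d\le 2t-1$ whenever the ratios of the weights are locally bounded, as they are for bounded kernels and for positive continuous estimators. The bound $2t-1$ is attained for every $t$, every $n>t$ and every tuning parameter $\beta\ne1$. Thus the classical bound $d\le t$ does not extend to the LNRE likelihood. We recover it in two cases: for kernel estimators with any bandwidth rule, when $\beta>0$ and $n$ exceeds an explicit threshold, and for analytic densities with a continuous estimator, when $n>t$.
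\end{abstract}

\noindent\textbf{Keywords} Borsuk-Ulam theorem, divergence, generalized sufficiency, kernel density estimate, power-law family.

\section{Introduction}\label{S1}
A divergence measures how far a model density lies from the density that generated the data, and minimizing it over the model yields an estimator. The Kullback-Leibler divergence leads in this way to maximum likelihood. Robust alternatives come from the density power divergence \cite{DPD}, its logarithmic version (LDPD) \cite{LDPD}, and the two-parameter logarithmic norm relative entropy (LNRE) of Ghosh and Basu \cite{LNRE}. Each of these has its own likelihood function, and hence its own notion of sufficiency.

For the usual likelihood, the Fisher-Darmois-Koopman-Pitman theorem identifies the models in which $n$ observations can be reduced to $t<n$ numbers. In the version of Barndorff-Nielsen and Pedersen \cite{BNP}, positive and continuously differentiable densities on an interval that admit a continuous $t$-dimensional sufficient statistic form an exponential family of order $d\le t$. Gayen and Kumar \cite{GK} defined sufficiency for generalized likelihoods. For the LDPD and differentiable statistics, their Theorem~7 states that the model is a power-law family, again with $d\le t$. Singh, Ghosh and Hazra \cite{SGH} studied the LNRE likelihood and introduced the $\M$-family. Their Theorem~4.1 asserts that a differentiable sufficient statistic of dimension $t<n$ forces the model to be an $\M$-family, with $d$ left unspecified.

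The LNRE likelihood differs from the earlier ones in an important respect. It is built from the sum $\sum_j\widehat g^{\beta-1}(y_j)f_\lambda^{\alpha-\beta}(y_j)$, where $\widehat g$ is a density estimate computed from the same sample. The proof in \cite{SGH} differentiates this sum with respect to $y_j$ and retains only the $j$th term. This step needs differentiable densities, and it treats $\widehat g$ as a fixed function. For $\beta\ne1$ it does not apply to the Gaussian kernel estimate used in the numerical work of \cite{SGH}, since every term then depends on every observation. Moreover, a change in the weights can cancel a change in the observations, so that a greater reduction of the data may be possible. We determine how much greater it can be. The contributions are the following.
\begin{itemize}
\item We prove that, for every density estimator, a continuous sufficient statistic of dimension $t<n$ forces an $\M$-family with $d\le3t-1$. For every balanced estimator (Definition~\ref{Dbal}) we prove $d\le 2t-1$. The densities may be differentiable, or continuous and locally of bounded variation, and nothing is assumed about their dependence on the parameter (Theorem~\ref{Tmain}).
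\item We show that $2t-1$ is optimal for all $n>t\ge1$ and $\beta\neq1$, even for infinitely differentiable densities and statistics (Theorem~\ref{Tsharp}).
\item We prove $d\le t$ for kernel estimators with an arbitrary data-driven bandwidth, when $\beta>0$ and $n$ is large (Theorem~\ref{Tker}). We also prove it for analytic densities and continuous estimators, for every $n>t$ (Theorem~\ref{Tan}).
\end{itemize}

The proofs rest on the Borsuk-Ulam theorem, whose use against continuous encodings is familiar from approximation theory \cite{DHM} and from the study of functions on sets \cite{W}. We borrow a few other classical ideas. The tangent systems of Section~\ref{S3} are suggested by Terracini's lemma on secant varieties. Choosing points to maximize a determinant is Auerbach's device, and comparing disjoint faces of a simplex comes from the topological Radon theorem \cite{BB}. The main induction and the extremal example are modelled on Ore's theorem \cite{Ore} that a graph without isolated vertices is dominated by at most half of its vertices, and on the comb graphs that attain this bound.

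Section~\ref{S2} fixes the set-up, and Section~\ref{S3} constructs families of samples that a sufficient statistic has to distinguish. The main theorem is proved in Section~\ref{S4} and its optimality in Section~\ref{S5}. Section~\ref{S6} treats kernel estimators and analytic densities, and Section~\ref{S7} concludes.

\section{Preliminaries}\label{S2}
Fix $\alpha>0$ and $\beta\in\R$ with $\gamma:=\alpha-\beta\ne0$. Let $\mathcal P=\{f_\lambda:\lambda\in\Lambda\}$ be a family of positive probability densities on an open interval $S\subseteq\R$, with $\int f_\lambda^\alpha<\infty$. The index set $\Lambda$ is arbitrary. We write $y=(y_1,\dots,y_n)\in S^n$ for a sample, $u^+=\max\{u,0\}$, and $\delta_{ij}$ for the Kronecker symbol.

\begin{definition}[Balanced estimator]\label{Dbal}
A density estimator assigns to each $y\in S^n$ a density $\widehat g(\cdot\,;y)$ with $0<\widehat g(y_j;y)<\infty$ for all $j$. Its weights are $W_j(y)=\widehat g(y_j;y)^{\beta-1}$. The estimator is called continuous if all $W_j$ are continuous. It is called balanced if the ratios $W_i/W_j$ are bounded on $I^n$ for every compact interval $I\subset S$.
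\end{definition}

Every continuous estimator is balanced. So is every kernel estimator
\begin{equation}\label{Eker}
\widehat g(x;y)=\frac1{n\sigma(y)}\sum_{i=1}^nK\Big(\frac{x-y_i}{\sigma(y)}\Big),\qquad K\ge0,\quad K(0)>0,\quad \kappa:=\frac{\sup K}{K(0)}<\infty,
\end{equation}
whatever the bandwidth rule $\sigma:S^n\to(0,\infty)$, because $\widehat g(y_i;y)/\widehat g(y_j;y)\le\kappa n$.

In this notation, the LNRE likelihood of \cite{SGH} is
\begin{equation}\label{Elik}
\LRE(y;\lambda)=\frac1\gamma\log\Big[\frac1n\sum_{j=1}^nW_j(y)f_\lambda^\gamma(y_j)\Big]-\frac1\alpha\log\int f_\lambda^\alpha(x)\,dx .
\end{equation}

\begin{definition}[Generalized sufficient statistic \cite{GK}]
A statistic $T$ on $S^n$ is sufficient if $T(y)=T(z)$ implies that $\LRE(y;\lambda)-\LRE(z;\lambda)$ does not depend on $\lambda$.
\end{definition}

\begin{definition}[$\M$-family \cite{SGH}]
We call $\mathcal P$ an $\M$-family if, for some real functions $N,w_1,\dots,w_d$ on $\Lambda$ and $h,\varphi_1,\dots,\varphi_d$ on $S$,
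\begin{equation}\label{Efam}
f_\lambda(x)=N(\lambda)\Big[h(x)+\sum_{i=1}^dw_i(\lambda)\varphi_i(x)\Big]^{1/\gamma},\qquad x\in S,\ \lambda\in\Lambda.
\end{equation}
The least such $d$ is the order of $\mathcal P$. We put $d=\infty$ if there is no such representation.
\end{definition}

Both notions can be expressed through the linear space $V=\operatorname{span}\{f_\lambda^\gamma:\lambda\in\Lambda\}$ and the functionals $\Phi_y(\ell)=\sum_jW_j(y)\ell(y_j)$, $\ell\in V$.

\begin{proposition}\label{Plin}
\begin{enumerate}
\item[$(i)$] The order of $\mathcal P$ is $d=\dim V-1$.
\item[$(ii)$] $T$ is sufficient if and only if $T(y)=T(z)$ implies $\Phi_y=c\,\Phi_z$ on $V$ for some $c>0$.
\end{enumerate}
\end{proposition}
\begin{pf}
A representation \eqref{Efam} gives $\dim V\le d+1$. Conversely, let $\dim V=d+1<\infty$, and fix $x_0\in S$ and $\lambda_0\in\Lambda$. Take $h=f_{\lambda_0}^\gamma/f_{\lambda_0}^\gamma(x_0)$ and a basis $\varphi_1,\dots,\varphi_d$ of $\{\ell\in V:\ell(x_0)=0\}$. Expanding $f_\lambda^\gamma/f_\lambda^\gamma(x_0)-h$ in this basis gives \eqref{Efam} with $N(\lambda)=f_\lambda(x_0)$. Part $(ii)$ holds because the difference of the two likelihoods is $\gamma^{-1}\log[\Phi_y(f_\lambda^\gamma)/\Phi_z(f_\lambda^\gamma)]$.
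\end{pf}

Each $w_i$ obtained here is an affine function of finitely many ratios $f_\lambda^\gamma(x)/f_\lambda^\gamma(x_0)$. Hence it is differentiable in $\lambda$, as required in \cite{SGH}, whenever the densities are.

We write $\Sph^{m-1}$ for the boundary of any convex body in $\R^m$ that is symmetric about the origin. The choice is immaterial, as radial projection between two such boundaries is an odd homeomorphism.

\begin{proposition}[Borsuk-Ulam theorem; see \cite{Mat}]
For every continuous $G:\Sph^t\to\R^t$ there is a point $u$ with $G(u)=G(-u)$.
\end{proposition}

\section{Separating spheres associated with the LNRE likelihood}\label{S3}
In this section we construct spheres of samples whose antipodal points cannot be confused by any admissible choice of weights. Throughout, $I$ is a compact interval and $U$ is a finite-dimensional space of continuous functions on $I$. All intervals have positive length, and $U|_J$ is the space of restrictions to $J$.

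\begin{definition}[Separating sphere]
Let $1\le R\le\infty$. Two tuples $y,z\in I^m$ are $R$-separated by $U$ if there are no positive real numbers $p_j,q_j$ in $[1/R,R]$ such that
\[
\sum_{j=1}^mp_j\ell(y_j)=\sum_{j=1}^mq_j\ell(z_j)\qquad\text{for all }\ell\in U .
\]
For $R=\infty$, all positive $p_j,q_j$ are allowed. An $R$-separating sphere in $I^m$ is a continuous map $y:\Sph^{m-1}\to I^m$ such that $y(u)$ and $y(-u)$ are $R$-separated for every $u$.
\end{definition}

\begin{lemma}\label{LBU}
Let the densities be continuous, let $t<n$, and let $T:S^n\to\R^t$ be continuous and sufficient. Let $I\subset S$ and $U\subseteq V|_I$. Then $U$ has no $\infty$-separating sphere in $I^{t+1}$. If $\widehat g$ is balanced, then there is a finite $R$ for which $U$ has no $R$-separating sphere in $I^{t+1}$.
\end{lemma}
\begin{pf}
Turn each $(t+1)$-tuple into a sample of size $n$ by repeating its last entry. For any continuous $y:\Sph^t\to I^{t+1}$, the Borsuk-Ulam theorem gives $u$ with $T(y(u))=T(y(-u))$. Fix $v_0=f_{\lambda_0}^\gamma$. By Proposition~\ref{Plin}, the functional $\Phi_y/\Phi_y(v_0)$ is the same at $y(u)$ and $y(-u)$. On adding up the weights of the repeated entries, we see that these tuples are not $\infty$-separated.

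If $\widehat g$ is balanced, choose $M\ge1$ with $W_i/W_j\le M$ on $I^n$ and $1/M\le v_0\le M$ on $I$. Then the numbers $W_j(y)/\Phi_y(v_0)$ are at least $1/(nM^2)$, and their sum is at most $M$. So $R=nM^2$ will do.
\end{pf}

The simplest separating spheres come from first derivatives. Call $U$ \emph{tame} if its members are all differentiable or all Lipschitz. This property passes to subspaces and to restrictions. An interior point of $I$ is \emph{regular} if every member of $U$ is differentiable there.

\begin{definition}[Tangent system]
A possibly empty tuple $c=(c_1,\dots,c_m)$ of regular points is a tangent system if the $2m$ functionals $\ell\mapsto\ell(c_j)$ and $\ell\mapsto\ell'(c_j)$ are linearly independent on $U$. Their common kernel is denoted by $U_0$. The system is maximal if no point can be appended to it.
\end{definition}

For a tangent system, choose $h_j,\xi_j\in U$ with $h_j(c_k)=\xi_j'(c_k)=\delta_{jk}$ and $h_j'(c_k)=\xi_j(c_k)=0$.

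\begin{lemma}\label{Ltan}
Let $U$ be tame and let $c=(c_1,\dots,c_m)$ be a tangent system.
\begin{enumerate}
\item[$(i)$] If $m\ge1$, then $u\mapsto c+\rho u$, $u\in\partial[-1,1]^m$, is an $\infty$-separating sphere for all small $\rho>0$.
\item[$(ii)$] If $c$ is maximal and $C$ is a component of $O=\{x\in I:\ell(x)\ne0\text{ for some }\ell\in U_0\}$, then $\dim U_0|_{\overline C}=1$.
\end{enumerate}
\end{lemma}
\begin{pf}
$(i)$ Put $\ell=\sum_j\operatorname{sgn}(u_j)\xi_j$. Only finitely many functions $\ell$ arise, so $\ell(c_j\pm\rho u_j)=\pm\rho|u_j|(1+o(1))$ uniformly in $u$ as $\rho\to0$. Thus every positively weighted sum of $\ell$ is positive at $c+\rho u$ and negative at $c-\rho u$.

$(ii)$ By maximality, the functionals $\ell(x)$ and $\ell'(x)$ are linearly dependent on $U_0$ at every regular $x$. Hence, on an interval where some $\ell_0\in U_0$ has no zero, each ratio $\ell/\ell_0$ with $\ell\in U_0$ has derivative zero at all regular points. The ratio is therefore constant; in the Lipschitz case we use that almost every point is regular. So the hyperplane $\{\ell\in U_0:\ell(x)=0\}$ is locally constant in $x\in O$, and hence constant on $C$. Its members vanish on $\overline C$.
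\end{pf}

Tangent systems alone may be very short compared with $\dim U$. The next notion allows us to combine spheres of different kinds.

\begin{definition}[Rich and clean tuples]
A tuple $a\in I^m$ is rich for $U$ if, for every $1\le r\le m$ and every finite $R$, each neighbourhood of $(a_1,\dots,a_r)$ in $I^r$ contains an $R$-separating sphere. It is clean for $U$ if the evaluations at its distinct entries are linearly independent on $U$. The empty tuple is rich and clean. We put $U(a)=\{\ell\in U:\ell(a_j)=0\text{ for all }j\}$.
\end{definition}

Initial segments of rich tuples are rich. By Lemma~\ref{Ltan}$(i)$, every tangent system of a tame space is rich and clean.

\begin{lemma}\label{Ljoin}
Let $J\subseteq I$ be a compact interval and let $U_1=\{\ell\in U:\ell|_J=0\}$. If $a\in I^{m_1}$ is rich for $U_1$ and $b\in J^{m_2}$ is rich for $U(a)|_J$, then $(a,b)$ is rich for $U$.
\end{lemma}
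\begin{pf}
We may assume $m_1,m_2\ge1$. As $b$ can be replaced by its initial segments, it is enough to find an $R$-separating sphere in $N_1\times N_2$, for given convex neighbourhoods $N_1$ of $a$ in $I^{m_1}$ and $N_2$ of $b$ in $J^{m_2}$.

First take an $R$-separating sphere $z$ in $N_2$ for $U(a)|_J$, and a basis $(\ell_i)$ of $U(a)$. By compactness, there is $\eta>0$ such that, for all $v\in\Sph^{m_2-1}$ and $p,q\in[1/R,R]^{m_2}$,
\begin{equation}\label{Egap}
\max_i\Big|\sum_jp_j\ell_i(z_j(v))-\sum_jq_j\ell_i(z_j(-v))\Big|\ge\eta .
\end{equation}
Shrink $N_1$ so that $|\ell_i(y_j)|<\eta/(2m_1R)$ for all $y\in N_1$ and all $i,j$. Then take an $R$-separating sphere $y$ in $N_1$ for $U_1$. By convexity, $y$ and $z$ extend continuously to maps of the closed unit balls into $N_1$ and $N_2$.

Consider $(u,v)\mapsto(y(u),z(v))$ on the boundary of the product of these balls. If $|u|=1$, then $U_1$ separates the antipodal tuples, since it vanishes at all $z_j(\pm v)$. If $|v|=1$, then $U(a)$ separates them by \eqref{Egap}, since the entries of $y(\pm u)$ contribute less than $\eta$.
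\end{pf}

A tangent system uses two dimensions of $U$ for each observation. The following lemma obtains one more observation from a single remaining dimension. It needs no second derivatives.

\begin{lemma}\label{Lodd}
Let $U$ be tame with $\dim U=2m+1\ge3$, and let $(c_1,\dots,c_m)$ be a tangent system. Suppose that no nonzero member of $U$ vanishes on a neighbourhood of $c_1$. Then $(c_1,\dots,c_m,c_i)$ is rich for some $i$.
\end{lemma}
\begin{pf}
Write $I_j(\rho)=[c_j-\rho,c_j+\rho]$. Fix a finite $R$. For arbitrarily small $\rho$, we construct an $R$-separating sphere in $I_1(\rho)\times\dots\times I_m(\rho)\times I_i(\rho)$ for some $i$. This suffices, because one index $i$ occurs infinitely often along a sequence with $R\to\infty$ and $\rho\to0$, and the proper initial segments are tangent systems.

\smallskip\noindent\textbf{Step-I: Choice of the scale.}
Put $\theta=1/(200mR^2)$. The supremum $\|\cdot\|_\rho$ of the absolute value over $\bigcup_jI_j(\rho)$ is a norm on $U$. Let $E$ be the span of all $h_j$ and $\xi_j$, let $0\ne\ell_0\in U_0$, and put $\Delta(\rho)=\min_{e\in E}\|\ell_0-e\|_\rho$. Then $0<\Delta(\rho)\le\|\ell_0\|_\rho=o(\rho)$. Hence there are arbitrarily small $\rho$ with
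\begin{equation}\label{Escale}
\Delta(\theta\rho)\le\theta\Delta(\rho).
\end{equation}
Indeed, otherwise $\Delta(\theta^k\rho_0)/(\theta^k\rho_0)$ would increase with $k$ for a small $\rho_0$, instead of tending to zero. From now on $\rho\to0$ through values satisfying \eqref{Escale}. With $\zeta_j=\xi_j/\rho$ we have, uniformly for $|s|\le1$,
\begin{equation}\label{Eloc}
h_j(c_k+\rho s)=\delta_{jk}+o(1),\qquad \zeta_j(c_k+\rho s)=\delta_{jk}s+o(1).
\end{equation}

\smallskip\noindent\textbf{Step-II: A three-dimensional subspace.}
Let $e_\rho$ attain $\Delta(\rho)$, and put $\psi=(\ell_0-e_\rho)/\Delta(\rho)$. Then $\|\psi\|_\rho=1\le\|\psi-e\|_\rho$ for all $e\in E$. For small $\rho$ there is an index $i$ such that
\begin{equation}\label{Efat}
\max_{|s|\le1}|\psi(c_i+\rho s)-A-Bs|\ge\tfrac12\qquad\text{for all }A,B\in\R .
\end{equation}
If not, every $j$ would have a pair $(A,B)$ violating \eqref{Efat}, necessarily with $|A|+|B|\le3/2$. Taking these as the coefficients of $h_j$ and $\zeta_j$, we would get from \eqref{Eloc} an $e\in E$ with $\|\psi-e\|_\rho\le\frac12+o(1)$, which is impossible.

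By \eqref{Escale}, some $e^*=\sum_j(A_jh_j+B_j\zeta_j)$ satisfies $\|\psi-e^*\|_{\theta\rho}\le\theta$. Its coefficients stay bounded as $\rho\to0$, because \eqref{Eloc} gives
\[
2\ge\|e^*\|_{\theta\rho}\ge(\theta-o(1))\max_j\max\{|A_j|,|B_j|\}.
\]
Put $\chi=\psi-\sum_{j\ne i}(A_jh_j+B_j\zeta_j)$. Then $\chi=\psi+o(1)$ on $I_i(\rho)$, and $|\chi|\le\theta+o(1)$ on $I_j(\theta\rho)$ for $j\ne i$.

Let $G=\operatorname{span}\{h_i,\zeta_i,\chi\}$. For $\ell=Ah_i+B\zeta_i+C\chi$, put
\[
M=\max\{|A|,|B|,|C|\},\qquad L=\max_{|s|\le1}|A+Bs+C\psi(c_i+\rho s)|.
\]
By \eqref{Efat}, $|C|\le2L$, and therefore $|A|+|B|\le L+|C|\le3L$. So, for small $\rho$, we have $\max_{I_i(\rho)}|\ell|\ge M/4$, while $|\ell|\le2\theta M$ on $I_j(\theta\rho)$ for $j\ne i$. Consequently $\dim G|_{I_i(\rho)}=3$, and
\begin{equation}\label{Edom}
\max_{I_j(\theta\rho)}|\ell|\le8\theta\max_{I_i(\rho)}|\ell|\qquad(\ell\in G,\ j\ne i).
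\end{equation}

\smallskip\noindent\textbf{Step-III: The sphere.}
We may assume $\frac12\le h_i\le2$ on $I_i(\rho)$. For a basis $\ell_1,\ell_2,\ell_3$ of $G$, choose $x_1,x_2,x_3\in I_i(\rho)$ to maximize $|\det(\ell_k(x_l)/h_i(x_l))|$. Cramer's rule gives $g_1,g_2,g_3\in G$ with $g_k(x_l)=\delta_{kl}h_i(x_l)$ and $|g_k|\le h_i$ on $I_i(\rho)$. The functions $\tau_k=h_i-g_k\in G$ then satisfy
\begin{equation}\label{Etau}
0\le\tau_k\le4\ \text{ on }I_i(\rho),\qquad\tau_k(x_k)=0,\qquad\tau_k(x_l)\ge\tfrac12\quad(l\ne k).
\end{equation}

Divide the unit circle into six equal arcs, and define a loop in $I_i(\rho)^2$ as follows. On the first, third and fifth arcs it rests at $(x_1,x_1)$, $(x_2,x_2)$ and $(x_3,x_3)$, respectively. On each remaining arc it joins the two adjacent resting points by the segments $(x_k,x_k)\to(x_k,x_l)\to(x_l,x_l)$. At any two antipodal points, one value of the loop is some $(x_k,x_k)$, and the other has a coordinate $x_l$ with $l\ne k$. Extend the loop to a continuous map of the unit disc into $I_i(\rho)^2$.

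On the boundary of the product of the disc and $[-1,1]^{m-1}$, let this map give the entries $(y_i,y_{m+1})$, and put $y_j=c_j+\theta\rho u_j$ for the other $j\le m$. Consider two antipodal tuples, with weights in $[1/R,R]$. If the disc parameter lies on the circle, take $k$ as above. By \eqref{Edom} and \eqref{Etau}, the two weighted sums of $\tau_k$ differ by at least $1/(2R)-64mR\theta>0$. Otherwise $|u_j|=1$ for some $j\ne i$. Then, by \eqref{Eloc}, the two weighted sums of $\zeta_j$ differ by at least $2\theta/R-o(1)>0$. So the sphere is $R$-separating for small $\rho$.
\end{pf}

We now put these constructions together. Call a space \emph{exceptional} if it is one-dimensional and has no common zero.

\begin{proposition}\label{Prich}
Let $U$ be tame and not exceptional, with $\dim U=D$. Then $U$ has a rich $m$-tuple with $2m\ge D$, which is clean if $2m=D$.
\end{proposition}
\begin{pf}
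We use induction on $D$. For $D=0$, take the empty tuple. For $D=1$, a function spanning $U$ has a zero $s$ that is a limit of points $x$ where it does not vanish. The maps of $\Sph^0$ onto $\{s,x\}$ show that $(s)$ is rich.

Let $D\ge2$. Call a compact interval $J\subseteq I$ \emph{reducing} if $1\le\dim U|_J<D$ and $U|_J$ is not exceptional.

\smallskip\noindent\textbf{Case-I:} There is no reducing interval. Take a maximal tangent system $(c_1,\dots,c_m)$. Suppose that $\dim U_0\ge2$, and take a component $C$ as in Lemma~\ref{Ltan}$(ii)$. Then a nonzero member of $U_0$ vanishes on $\overline C$, so $1\le\dim U|_{\overline C}<D$. Hence $U|_{\overline C}$ is exceptional. It follows that $U_0|_{\overline C}=U|_{\overline C}$ has no common zero, so $C=\overline C$. As $C$ is also open in $I$, we get $C=I$, which contradicts $\dim U|_{\overline C}<D$.

Thus $D=2m$ or $D=2m+1$. In the first case the tangent system is the required tuple. In the second case $m\ge1$, and every compact interval $J$ with $c_1$ in its interior has $\dim U|_J\ge2$. Since $J$ is not reducing, $\dim U|_J=D$. So Lemma~\ref{Lodd} gives a rich $(m+1)$-tuple.

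\smallskip\noindent\textbf{Case-II:} There is a reducing interval. Choose one, $J$, for which $e=\dim U|_J$ is largest. Put $U_1=\{\ell\in U:\ell|_J=0\}$ and $k=\dim U_1=D-e$, so that $1\le k<D$. Enlarge $J$ to the component of the common zero set of $U_1$ that contains it. This changes neither $U_1$ nor $e$, and $J$ remains reducing.

Since $J\ne I$, we may assume by symmetry that the right endpoint $s$ of $J$ is interior to $I$. For small $\varepsilon>0$, the space $U_1$ does not vanish identically on $J_\varepsilon=[s,s+\varepsilon]$. Hence $\dim U|_{J\cup J_\varepsilon}\ge e+1\ge2$, and the choice of $e$ forces this dimension to be $D$. Thus $U_1|_{J_\varepsilon}$ has dimension $k$. It has the common zero $s$, so the induction hypothesis applies to it. There are two possibilities.
\begin{enumerate}
\item[$(a)$] For some $\varepsilon$, it has a rich and clean $m_1$-tuple $a$ with $2m_1=k$. By cleanness, every $\ell\in U$ agrees at the entries of $a$ with a member of $U_1$. Therefore $U(a)|_J=U|_J$. By induction, this space has a rich $m_2$-tuple $b$ with $2m_2\ge e$, clean in the case of equality. Then $2(m_1+m_2)\ge D$. If equality holds, $a$ is clean for $U$ and $b$ is clean for $U(a)$.
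\item[$(b)$] For every small $\varepsilon$, it has a rich tuple of length $m_1=\lfloor k/2\rfloor+1$. Then the $m_1$-tuple $a=(s,\dots,s)$ is rich for $U_1$. The space $U(a)|_J$ has the common zero $s$ and dimension $e-1$ or $e$. By induction, it has a rich $m_2$-tuple $b$ with $2m_2\ge\dim U(a)|_J$, clean in the case of equality. Then $2(m_1+m_2)\ge(k+1)+(e-1)=D$. If equality holds, then $2m_2=\dim U(a)|_J=e-1$, so $s$ is not a common zero of $U$. Again $a$ is clean for $U$ and $b$ is clean for $U(a)$.
\end{enumerate}
In both situations $(a,b)$ is rich for $U$ by Lemma~\ref{Ljoin}. It is also clean if $2(m_1+m_2)=D$. Indeed, restricting a linear relation among the evaluations to $U(a)$ shows that the coefficients belonging to $b$ vanish, and then those belonging to $a$ vanish too.
\end{pf}

\section{Generalized Fisher-Darmois-Koopman-Pitman theorem}\label{S4}
The main result follows by comparing Lemma~\ref{LBU} with the spheres that a space of large dimension must have.

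\begin{theorem}\label{Tmain}
Let $\mathcal P$ be a family of positive densities on an open interval $S$. Suppose that they are all differentiable, or all continuous and locally of bounded variation. Let $\widehat g$ be any density estimator, and let $1\le t<n$. If a continuous statistic $T:S^n\to\R^t$ is sufficient with respect to $\LRE$, then $\mathcal P$ is an $\M$-family. Its order satisfies
\begin{enumerate}
\item[$(i)$] $d\le3t-1$ in all cases;
\item[$(ii)$] $d\le2t-1$ if $\widehat g$ is balanced.
\end{enumerate}
\end{theorem}
\begin{pf}
Any finite-dimensional subspace $U\subseteq V$ restricts injectively to some compact interval $I\subset S$, and we regard it as a space of functions on $I$. In the differentiable case it is tame. In the other case, let $\vartheta(x)$ be $x$ plus the sum of the total variations on $[\min I,x]$ of the members of a basis of $U$. Then $\vartheta$ is continuous and strictly increasing, and $\ell\circ\vartheta^{-1}$ is Lipschitz for every $\ell\in U$. A homeomorphism of intervals preserves separating spheres, so we may construct them as if $U$ were tame.

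$(i)$ Suppose that $d\ge3t$, and take $\dim U=3t+1$. By Lemmas~\ref{LBU} and~\ref{Ltan}$(i)$, there is no tangent system of length $t+1$. So a maximal tangent system has $\dim U_0\ge t+1\ge2$. Choose $b_1,\dots,b_{t+1}\in I$ and $\ell_1,\dots,\ell_{t+1}\in U_0$ with $\ell_i(b_j)=\delta_{ij}$. Let $C_j$ be the component of $O$ containing $b_j$. By Lemma~\ref{Ltan}$(ii)$, $\ell_i$ vanishes on $\overline{C_j}$ for $i\ne j$. In particular $C_j\ne I$, so some endpoint $a_j$ of $C_j$ is a common zero of $U_0$. Define
\[
y_j(u)=a_j+u_j^+(b_j-a_j),\qquad u\in\partial[-1,1]^{t+1}.
\]
Replacing $u$ by $-u$ if necessary, we have $u_i=1$ for some $i$. Every positively weighted sum of $\ell_i$ is then positive at $y(u)$ and zero at $y(-u)$. So $y$ is an $\infty$-separating sphere, contrary to Lemma~\ref{LBU}.

$(ii)$ Suppose that $d\ge2t$, and take $\dim U=2t+1$. Proposition~\ref{Prich} gives a rich tuple of length at least $t+1$. Hence $U$ has an $R$-separating sphere in $I^{t+1}$ for every finite $R$, contrary to Lemma~\ref{LBU}.
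\end{pf}

\begin{remark}
Theorem~4.1 of \cite{SGH} is stated for an arbitrary open set $S$. The position for such sets is as follows.
\begin{enumerate}
\item[$(a)$] If $S$ has $r<\infty$ components, the proof above bounds the dimension of the restriction of $V$ to each of them. Hence $d\le3tr-1$, and $d\le2tr-1$ for balanced estimators.
\item[$(b)$] With infinitely many components the conclusion can fail, even for $\beta=1$. Let $S=\bigcup_{i\ge0}(i,i+1)$ and $f_\lambda(x)=(1-\lambda)\lambda^{\lfloor x\rfloor}$ for $0<\lambda<1$. The statistic $\sum_j(n+1)^{\lfloor y_j\rfloor}$ is locally constant. It is sufficient, since it determines the number of observations in each component. However, $\dim V=\infty$.
\end{enumerate}
\end{remark}

\section{Optimality of the bound}\label{S5}
We next show that a sample-dependent estimate really can compress a family of order $2t-1$ into $t$ numbers. The idea is to confine each of $t$ pairs of weighted sums to a broken line, on which a point is determined by the sum of its coordinates.

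\begin{theorem}\label{Tsharp}
Let $\beta\ne1$ and $t\ge1$. There is a one-parameter $\M$-family of order exactly $2t-1$, with positive $C^\infty$ densities on an interval $S$, that has the following property. For every $n$ there is a positive, jointly continuous estimator $\widehat g(x;y)$, symmetric in $y_1,\dots,y_n$, for which some $C^\infty$ statistic $T:S^n\to\R^t$ is sufficient. The estimator can be chosen arbitrarily close in $L^1(\R)$, uniformly in $y$, to the Gaussian kernel estimator with any given bandwidth.
\end{theorem}
\begin{pf}
Let $S=(0,t+1)$ and $J_i=[i-\frac14,i+\frac14]$ for $1\le i\le t$. Choose $C^\infty$ functions $A_i,B_i,C_i:\R\to[0,1]$ such that $\sum_iA_i=1$, $A_i=1$ on $J_i$, $B_i$ and $C_i$ vanish outside $J_i$, $B_i\not\equiv0$, and $C_i=1$ wherever $B_i>0$. Restriction to the intervals $J_i$ shows that the $2t$ functions $A_i,B_i$ are linearly independent. List $A_2,\dots,A_t,B_1,\dots,B_t$ as $\varphi_1,\dots,\varphi_{2t-1}$, and put
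\[
f_\lambda(x)=N(\lambda)\Big[1+\sum_{k=1}^{2t-1}\lambda^k\varphi_k(x)\Big]^{1/\gamma},\qquad0<\lambda<1,
\]
where $N(\lambda)$ is the normalizing constant. The powers of $\lambda$ are linearly independent, so $V$ is the span of all $A_i$ and $B_i$. Hence the order is $2t-1$.

For $y\in S^n$, define
\[
a_i=\frac1{2n}\sum_jA_i(y_j),\qquad s_i=\sum_jC_i(y_j),\qquad\pi_i=\prod_j\big(1-C_i(y_j)\big),
\]
and
\[
\omega(x;y)=\frac1{2n}+\sum_{i=1}^t\frac{1-a_i}{s_i+\pi_i}\,C_i(x).
\]
Since $0\le a_i\le\frac12$ and $s_i+\pi_i\ge1$, the function $\omega$ is smooth and $1/(2n)\le\omega\le2$. Let $\overline A_i=\sum_j\omega(y_j;y)A_i(y_j)$ and $\overline B_i=\sum_j\omega(y_j;y)B_i(y_j)\ge0$. As $A_iC_k=\delta_{ik}C_i$, we have
\[
\overline A_i=a_i+(1-a_i)\frac{s_i}{s_i+\pi_i}\le1 .
\]
If $\overline B_i>0$, then $C_i(y_j)=1$ for some $j$, so that $\pi_i=0$ and $\overline A_i=1$. Therefore the smooth statistics $T_i=\overline A_i+\overline B_i$ satisfy
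\begin{equation}\label{Erec}
\overline A_i=\min\{T_i,1\},\qquad\overline B_i=(T_i-1)^+ .
\end{equation}

It remains to realize these weights by a density estimator. Let $\widetilde g$ be the given Gaussian kernel estimator. For $\varepsilon>0$, put $\chi(x;y)=1-\prod_j\big(1-e^{-(x-y_j)^2/\varepsilon^2}\big)$ and
\[
\widehat g(x;y)=\frac1{Z(y)}\Big[\big(1-\chi(x;y)\big)\widetilde g(x;y)+\chi(x;y)\,\omega(x;y)^{1/(\beta-1)}\Big],
\]
where $Z(y)$ makes the integral over $\R$ equal to one. This estimator is positive, jointly continuous and symmetric. The functions $\widetilde g$ and $\omega^{1/(\beta-1)}$ are bounded, and $\int\chi\,dx\le n\varepsilon\sqrt\pi$. Hence $\|\widehat g-\widetilde g\|_1=O(\varepsilon)$ uniformly in $y$.

Finally, $\chi(y_j;y)=1$ gives $W_j(y)=Z(y)^{1-\beta}\omega(y_j;y)$. By \eqref{Erec}, $T=(T_1,\dots,T_t)$ thus determines $\Phi_y$ on $V$ up to a positive factor. So $T$ is sufficient by Proposition~\ref{Plin}.
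\end{pf}

The estimator just constructed is balanced, so Theorem~\ref{Tmain}$(ii)$ is optimal for every $n>t$ and $\beta\ne1$. In particular, the bound $d\le t$ fails for each $t\ge2$. Letting $\varepsilon$ and the bandwidth depend suitably on $n$, we see that it fails even for $L^1$-consistent estimators.

\section{Kernel estimators and analytic densities}\label{S6}
This section gives two settings in which the classical bound holds. In the first, neither the densities nor the bandwidth rule need be continuous.

\begin{theorem}\label{Tker}
Let $\beta>0$, let every $f_\lambda^\gamma$ be locally bounded on $S$, and let $\widehat g$ be a kernel estimator \eqref{Eker} with an arbitrary bandwidth rule. Suppose that $t\ge1$ and
\begin{equation}\label{En}
n^{\min\{\beta,1\}}>t(2t+5)\big[\kappa(2t+1)\big]^{|\beta-1|}.
\end{equation}
If a continuous statistic $T:S^n\to\R^t$ is sufficient, then $\mathcal P$ is an $\M$-family of order $d\le t$.
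\end{theorem}
\begin{pf}
Otherwise, some subspace $U\subseteq V$ of dimension $t+2$ restricts injectively to a compact interval $I\subset S$. Choose $x_1,\dots,x_{t+2}\in I$ at which the absolute value of the evaluation determinant of a basis of $U$ is at least half of its supremum. Cramer's rule gives $\ell_k\in U$ with $\ell_k(x_l)=\delta_{kl}$ and $|\ell_k|\le2$ on $I$.

Realize $\Sph^t$ as $\{u\in\R^{t+2}:\sum_ku_k=0,\ \sum_k|u_k|=2\}$. Let $Q_u$ be the quantile function of the distribution with mass $u_k^+$ at $x_k$, and put
\[
y_j(u)=n\int_{(j-1)/n}^{j/n}Q_u(s)\,ds\in I,\qquad1\le j\le n .
\]
The map $u\mapsto Q_u$ is continuous into $L^1(0,1)$, so $y(u)$ is continuous. At most $t+1$ coordinates of $u$ are positive, so $Q_u$ has at most $t$ jumps. Thus all but at most $t$ entries of $y(u)$ lie in $\{x_k:u_k>0\}$, and $y(u)$ has at most $2t+1$ distinct entries.

For such a sample, the weights are proportional to $r_j^{\beta-1}$, where $r_j=\sum_iK((y_j-y_i)/\sigma(y))/K(0)$. The number $r_j$ lies between the multiplicity of $y_j$ and $\kappa n$. If $\beta\le1$, then $r_j^{\beta-1}\le1$ and $\sum_jr_j^{\beta-1}\ge\kappa^{\beta-1}n^\beta$. If $\beta\ge1$, then $r_j^{\beta-1}\le(\kappa n)^{\beta-1}$, and Jensen's inequality applied to the multiplicities gives $\sum_jr_j^{\beta-1}\ge(2t+1)^{1-\beta}n^\beta$. In both cases, by \eqref{En},
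\[
p_j:=\frac{W_j}{\sum_iW_i}\le\frac{[\kappa(2t+1)]^{|\beta-1|}}{n^{\min\{\beta,1\}}}<\frac1{t(2t+5)} .
\]
So the entries outside $\{x_k:u_k>0\}$ have total normalized weight $\varepsilon<1/(2t+5)$.

The function $\ell=\sum_k\operatorname{sgn}(u_k)\ell_k$ satisfies $|\ell|\le2(t+2)$ on $I$. Hence
\[
\sum_jp_j\ell(y_j(u))\ge1-\varepsilon-2(t+2)\varepsilon>0 .
\]
The same argument applies to $-u$, so $\Phi_{y(u)}(\ell)>0>\Phi_{y(-u)}(\ell)$. By Proposition~\ref{Plin}, $T(y(u))\ne T(y(-u))$ for every $u$. This contradicts the Borsuk-Ulam theorem.
\end{pf}

For analytic densities, no restriction on $\beta$ is needed, and $n>t$ is enough.

\begin{theorem}\label{Tan}
Let the densities be real analytic on $S$, let $\widehat g$ be a continuous estimator, and let $1\le t<n$. If a continuous statistic $T:S^n\to\R^t$ is sufficient, then $\mathcal P$ is an $\M$-family of order $d\le t$.
\end{theorem}
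\begin{pf}
Put $m=t+1$, and suppose that $V$ has a subspace of dimension $m+1$. The Wronskian of linearly independent analytic functions on an interval does not vanish identically. So there are $c\in S$ and $\ell_0,\dots,\ell_m\in V$ with $\ell_k(c+s)=s^k+O(s^{m+1})$. For $z\in\R^m$, consider the sample $y=(c+\rho z_1,\dots,c+\rho z_m,c,\dots,c)$. As $\rho\to0$, uniformly for bounded $z$,
\[
\rho^{-k}\,\frac{\Phi_y(\ell_k)}{\Phi_y(\ell_0)}\longrightarrow P_k(z):=\sum_{j=1}^mp_jz_j^k,\qquad1\le k\le m,
\]
where $p_j>0$ is the value of $W_j/\sum_iW_i$ at $(c,\dots,c)$.

The Jacobian determinant of $P=(P_1,\dots,P_m)$ is a nonzero multiple of the Vandermonde determinant. Hence $P$ is injective on some closed ball, and its values at antipodal boundary points of the ball are a uniformly positive distance apart. So, for small $\rho$, the functionals $\Phi_y$ at antipodal boundary points are never proportional, and $T$ takes different values there. This contradicts the Borsuk-Ulam theorem.
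\end{pf}

In the converse direction, the statistic $\big(\Phi_y(\varphi_i)/\Phi_y(h)\big)_{i\le d}$ of \cite[Theorem~4.2]{SGH} is sufficient for every estimator, by Proposition~\ref{Plin}. With $h$ and $\varphi_i$ chosen as in the proof of that proposition, it is continuous whenever the densities and the estimator are. The whole sample is also sufficient. We therefore obtain the exact dimension.

\begin{corollary}
Let the densities and the estimator be continuous, let $d\ge1$, and let $t_n$ be the least dimension of a continuous sufficient statistic on $S^n$.
\begin{enumerate}
\item[$(i)$] If the densities are analytic, then $t_n=\min\{d,n\}$ for every $n$.
\item[$(ii)$] Let $\beta>0$, and let $\widehat g$ be a kernel estimator with the same kernel for all $n$. Then $t_n=d$ for all large $n$ if $d<\infty$, and $t_n\to\infty$ if $d=\infty$.
\end{enumerate}
\end{corollary}

\begin{example}
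For the location-scale family of Student's $t$-distributions with $\nu$ degrees of freedom and $\gamma=-2/(\nu+1)$, the space $V$ consists of the polynomials of degree at most two. Thus $d=2$. With a Gaussian kernel of fixed bandwidth and $n\ge2$, the two weighted moments found in \cite[Example~4.1]{SGH} cannot be replaced by one continuous statistic. For the normal location family, $d=\infty$. By Theorem~\ref{Tmain}$(i)$, it has no continuous sufficient statistic of dimension less than $n$, whichever density estimator is used.
\end{example}

\section{Concluding remarks}\label{S7}
The characterization of $\M$-families by sufficient statistics of fixed dimension remains true when the density estimate is computed from the sample. The relation between order and dimension, however, changes. For balanced estimators and $\beta\neq1$, the largest order compatible with a continuous sufficient statistic of dimension $t<n$ is exactly $2t-1$. It drops to $t$ for kernel estimators with $\beta>0$ and large samples, and for analytic densities with continuous estimators.

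Two questions are not settled here. For unbalanced estimators, we only know that the largest order lies between $2t-1$ and $3t-1$. We also do not know whether Theorem~\ref{Tmain} holds for all continuous densities.

\begin{thebibliography}{99}
\bibitem{BB} E. G. Bajm\'oczy and I. B\'ar\'any, On a common generalization of Borsuk's and Radon's theorem, \emph{Acta Math. Acad. Sci. Hungar.} 34 (1979), 347--350.
\bibitem{BNP} O. Barndorff-Nielsen and K. Pedersen, Sufficient data reduction and exponential families, \emph{Math. Scand.} 22 (1968), 197--202.
\bibitem{DPD} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones, Robust and efficient estimation by minimising a density power divergence, \emph{Biometrika} 85 (1998), 549--559.
\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.} 63 (1989), 469--478.
\bibitem{GK} A. Gayen and M. A. Kumar, Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions, \emph{IEEE Trans. Inform. Theory} 69 (2023); arXiv:2205.00530.
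\bibitem{LNRE} A. Ghosh and A. Basu, A generalized relative $(\alpha,\beta)$-entropy: geometric properties and applications to robust statistical inference, \emph{Entropy} 20 (2018), 347.
\bibitem{LDPD} M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu, A comparison of related density-based minimum divergence estimators, \emph{Biometrika} 88 (2001), 865--873.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Using the Borsuk-Ulam Theorem}, Springer, 2003.
\bibitem{Ore} O. Ore, \emph{Theory of Graphs}, American Mathematical Society, 1962.
\bibitem{SGH} H. Singh, A. Ghosh and N. K. Hazra, On generalized likelihood estimation based on the logarithmic norm relative entropy, arXiv:2510.13179 (2025).
\bibitem{W} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner, Universal approximation of functions on sets, \emph{J. Mach. Learn. Res.} 23 (2022); arXiv:2107.01959.
\end{thebibliography}
\end{document}
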